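# MODEL-AGNOSTIC INVARIANT CAUSAL PREDICTION UNDER A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Invariant causal prediction selects features by testing whether the law of a response given those features is shared by several environments. The recent MAICP theorem gives false-inclusion control and exact recovery under overlap, a locally quadratic score, an $o_p(n^{-1/4})$ learner and score separation. We obtain both conclusions, in almost sure form, under conditions that are necessary as well as sufficient. Our procedure evaluates a contrast estimator over a window of sample sizes and retains a subset if the contrast is small anywhere in the window. The procedure is complete: on large dominated models, a suitable tuning is valid wherever a given consistent competitor is valid. We characterize the null classes on which this is possible. They include every class covered by a product-rate condition on the two conditional laws, and also classes on which neither law can be learned at any rate. In particular, let the covariate densities and the response mechanism depend measurably on two unknown analytic representations. Then invariance is testable exactly when the two representations share no feature.

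## 1 INTRODUCTION

A feature of a learned representation may predict a response in one environment and mislead in another. Invariant causal prediction (ICP) addresses this by testing subsets of features for a stable conditional law and intersecting the subsets that survive (Peters et al., 2016).

Anonymous (2026) adapts ICP to misspecified predictors. The resulting test, MAICP, compares the held-out scores of predictors fitted with density-ratio weights. Theorem 3.2 of that paper assumes overlap, a quadratic bound on the score (C1), a first-order expansion (C2), an $o_p(n^{-1/4})$ rate for the weighted learner (C3) and a stable, positive variance (C4). It concludes that the studentized contrast is asymptotically normal under invariance, which controls false inclusion. If the contrast is nonzero and consistently estimated at every subset omitting a target feature (C5), the target is recovered with probability tending to one.

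Some restriction is unavoidable. Conditional independence has no uniformly valid test with power (Shah & Peters, 2020), and no test that is both pointwise valid and consistent (Sutherland, 2026). This leaves a wide gap: *exactly which assumptions do false-inclusion control and exact recovery require?*

### 1.1 Our Contributions

We study **W**indowed **I**nvariant **C**ausal **P**rediction (WICP). The obstacle to validity is the bias of a contrast estimator under the null. This bias vanishes in the limit but can be large at any prescribed sample size. WICP only needs it to be small at one sample size in a window, and that size may depend on the unknown law.

**A complete procedure.** Theorem 3.3 gives almost sure false-inclusion control and recovery for any contrast estimator under two conditions, which C1–C5 imply. It also shows that, on large dominated models, every consistent selector is matched by some tuning of WICP.

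**A necessary and sufficient condition.** With a partition contrast, no overlap, curvature, learner or score separation is needed. On those models, a null class admits a valid and consistent test if and only if it is *resolvable*, which is a condition on finite contingency tables (Theorem 3.4).

**Validity beyond double robustness.** Product-rate conditions imply resolvability (Proposition 4.1), but the converse fails. Theorem 4.2 gives the exact boundary for nuisance functions that depend measurably on analytic representations.

### 1.2 Related Work

**Invariance testing.** Heinze-Deml et al. (2018) extend ICP to nonlinear models. Hu & Lei (2024) and Lee et al. (2024) compare conditional laws using estimated density ratios. Doubly robust tests require the product of two estimation errors to vanish quickly (Shah & Peters, 2020; Jain & Luedtke, 2026). Boeken et al. (2026) obtain consistent tests when one of the two conditional laws is equicontinuous. In Theorem 4.2, neither law is continuous or learnable at any rate.

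**Pointwise testability.** The closest earlier results are the topological criteria for the existence of consistent tests (Le Cam & Schwartz, 1960; Dembo & Peres, 1994; Ermakov, 2017; Boeken et al., 2026). We take from them the continuity of power functions and the resulting cover of the null by closed sets. Their tests are built from the particular cover, whereas here one statistic serves for all covers. That the unrestricted null admits no valid and consistent test is due to Sutherland (2026).

Our partition contrast follows Györfi & Walk (2012); see Neykov et al. (2021) for the gap in their claim of universal validity. Azadkia & Chatterjee (2021) give another universally consistent contrast. Voting over blocks to obtain almost sure statements is a standard device (Nobel, 2006).

**Weak continuity of products.** Theorem 4.2 uses the idea of compensated compactness (Murat, 1978; Tartar, 1979). Its analytic core adapts the iterated $T^*T$ argument for Radon transforms of Christ et al. (1999) and the accessibility argument of Krener (1974). We prove the version needed here, in which the representations vary.

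## 2 PRELIMINARIES

Let $\boldsymbol X\in[0,1]^d$ and $Y\in[0,1]$. Invariance is unaffected by injective Borel recoding of the individual variables, so these ranges are not restrictive. A *law* is a tuple $P=(P^1,\dots,P^K)$ of distributions of $(\boldsymbol X,Y)$, with $K\ge2$ fixed. Let $\mathcal C$ be a family of candidate subsets of $[d]=\{1,\dots,d\}$. The null hypothesis for $\mathcal S\in\mathcal C$ is

$$H_0(\mathcal S):\quad\text{one Markov kernel is a version of }P^e(Y\mid\boldsymbol X_{\mathcal S})\text{ for every }e.$$

The environments supply independent i.i.d. sequences. At stage $n$, a deterministic number $n_e\ge n$ of observations from environment $e$ is available.

**Assumption 2.1.** $H_0(\mathcal S^*)$ holds for a designated set $\mathcal S^*\in\mathcal C$.

We write $\widehat{\mathcal S}_n$ for the intersection of the retained candidates. An intersection over no sets is $[d]$.

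The converse results concern the following models.

**Definition 2.2.** Fix a probability measure $\nu$ on the sample space. A set of laws is *compact* if all its distributions have $\nu$-densities and the tuples of densities form a weakly compact subset of $L^1(\nu)^K$. A *$\sigma$-compact model* is a countable union of such sets.

The set of all laws with $\max_e\mathrm{KL}(P^e\|\nu)<\infty$ is a $\sigma$-compact model. Indeed, the sublevel sets are convex, norm closed and uniformly integrable, so the Dunford–Pettis theorem applies. This model imposes neither smoothness nor overlap.

## 3 WICP: WINDOWED INVARIANT CAUSAL PREDICTION

### 3.1 Population-Level Invariance Test

Draw $\mathsf E$ uniformly from $[K]$ and then $(\boldsymbol X,Y)$ from $P^{\mathsf E}$. Call the joint distribution $Q$. Then $H_0(\mathcal S)$ says that $Y$ and $\mathsf E$ are independent given $\boldsymbol X_{\mathcal S}$ under $Q$.

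Let $\mathcal A_k$ be the partition generated by the dyadic cubes of side $2^{-k}$ for $\boldsymbol X_{\mathcal S}$. With $0/0=0$, define

$$D_k(P)=\sum_{e=1}^K\int_0^1\sum_{A\in\mathcal A_k}\left|Q(\mathsf E=e,A,Y\le y)-\frac{Q(\mathsf E=e,A)\,Q(A,Y\le y)}{Q(A)}\right|dy.\tag{1}$$

For every law, $D_k(P)$ converges to a limit $D(P)$ that vanishes exactly under $H_0(\mathcal S)$ (Lemma B.1). A null law therefore has a finite *resolution function*

$$\rho_P(\ell)=\min\{k\ge\ell:D_k(P)<1/\ell\},\qquad\ell\in\mathbb N.$$

**Definition 3.1.** A class $\mathcal N$ of laws satisfying $H_0(\mathcal S)$ is *resolvable* if there is a function $\Gamma:\mathbb N\to\mathbb N$ such that each $P\in\mathcal N$ satisfies $\rho_P(\ell)\le\Gamma(\ell)$ for all sufficiently large $\ell$.

The function $\Gamma$ may grow arbitrarily fast, and the threshold for $\ell$ may depend on $P$. Countable unions of resolvable classes are resolvable, as one sees by taking $\Gamma(\ell)=\max_{N\le\ell}\Gamma_N(\ell)$.

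### 3.2 Sample-Level Invariance Test

A *pilot* for $\mathcal S$ is a sequence of nonnegative statistics $t_j^{\mathcal S}$. The $j$th statistic uses $j$ observations per environment and possibly a random seed. Two pilots are of particular interest.

- The *MAICP pilot* is the absolute value of the estimated score contrast of Anonymous (2026). For $K\ge3$, it is the Euclidean norm of the cyclic contrasts of that paper.
- The *partition pilot* is (1) evaluated at the empirical distributions, with $k=k(j)=\lfloor(\log_2j)/(|\mathcal S|+2)\rfloor$.

Put $B_n=2\lceil\log^2(n+1)\rceil+1$ and $J_n=\lfloor n/B_n\rfloor$, and consider only $n$ with $J_n\ge1$. A *schedule* consists of integers $1\le u_n\le J_n$ and tolerances $\tau_n>0$ with $u_n\to\infty$ and $\tau_n\to0$.

> **Algorithm 1: WICP**
>
> **Require:** candidates $\mathcal C$, pilots and a schedule.
>
> 1. Form $B_n$ disjoint blocks, each with $J_n$ observations per environment and its own random seed.
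> 2. For each $\mathcal S$ and $u_n\le j\le J_n$, compute the pilot $t^{\mathcal S}_{j,b}$ from the first $j$ observations per environment in block $b$.
> 3. Set $M_n^{\mathcal S}=\min_{u_n\le j\le J_n}\operatorname{median}_{b}\,t^{\mathcal S}_{j,b}$.
> 4. Retain $\mathcal S$ if $M_n^{\mathcal S}\le\tau_n$, and reject it otherwise.
>
> **Ensure:** the intersection $\widehat{\mathcal S}_n$ of the retained sets.

We use one condition for validity and one for power.

**(R1)** *One good sample size.* For all large $n$, some $j\in[u_n,J_n]$ satisfies $\mathbb P(t_j^{\mathcal S}>\tau_n)\le1/4$.

**(R2)** *Detection.* The pilot $t_j^{\mathcal S}$ converges in probability to a positive constant.

**Remark 3.2 (Comparison with C1–C5).** If $t_j^{\mathcal S}=O_p(r_j)$, then R1 holds whenever $\tau_n/r_{J_n}\to\infty$. Under the hypotheses of the MAICP theorem, the MAICP pilot has this property under the null, with $r_j$ the inverse square root of its evaluation size. C5 gives R2 at every candidate that does not contain $\mathcal S^*$. Theorem 3.3 therefore applies whenever the MAICP theorem does.

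R1 asks for much less. The single choice $\tau_n=1/\log\log n$ covers every polynomial or logarithmic rate for the pilot, with no curvature or variance condition.

**Theorem 3.3.** *The following hold for arbitrary pilots.*

*(i) Validity and power. Fix a law and a schedule. If R1 holds at $\mathcal S$, then $\mathcal S$ is rejected with probability at most $e^{-B_n/8}$ for large $n$, and almost surely only finitely often. If R2 holds at $\mathcal S$, then almost surely $\mathcal S$ is retained only finitely often. For an independent standard normal $Z$, the statistic $Z+M_n^{\mathcal S}/\sqrt{\tau_n}$ is asymptotically standard normal under R1 and diverges under R2.*

*(ii) Recovery. If R1 holds at $\mathcal S^*$, then almost surely $\widehat{\mathcal S}_n\subseteq\mathcal S^*$ for all large $n$. If also R2 holds at every candidate not containing $\mathcal S^*$, then almost surely $\widehat{\mathcal S}_n=\mathcal S^*$ for all large $n$.*

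*(iii) Completeness. Let $\mathcal P$ be a $\sigma$-compact model on which each pilot converges in probability to a constant $\psi^{\mathcal S}(P)$. Put*

$$\mathcal S^\circ(P)=\bigcap\{\mathcal S\in\mathcal C:\psi^{\mathcal S}(P)=0\}.$$

*Let $\widetilde{\mathcal S}_n$ be any selector, possibly randomized, such that $\mathbb P_P(\widetilde{\mathcal S}_n\supseteq\mathcal S^\circ(P))\to1$ for all $P\in\mathcal P$. Then there is one schedule such that, for every $P\in\mathcal P$, almost surely for all large $n$,*

$$\mathcal S^\circ(P)\subseteq\widehat{\mathcal S}_n\subseteq\Big\{i:\limsup_{m\to\infty}\mathbb P_P(i\in\widetilde{\mathcal S}_m)=1\Big\}.\tag{2}$$

*One schedule can also serve countably many such selectors at once.*

Part (iii) applies to every intersection rule whose subset tests are consistent where $\psi^{\mathcal S}>0$. At any law where such a rule has asymptotic false-inclusion probability below one, WICP eventually makes no false inclusion. At any law where the rule recovers $\mathcal S^\circ(P)$ in probability, WICP recovers it almost surely.

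### 3.3 A Necessary and Sufficient Condition

For the partition pilot, R2 holds at every non-invariant set, and the existence of a schedule becomes a population property. In the next theorem $\mathcal S$ is fixed, and laws and models refer to $(\boldsymbol X_{\mathcal S},Y)$.

**Theorem 3.4.** *Let $\mathcal P$ be any set of laws and let $\mathcal N\subseteq\mathcal P$ consist of null laws. Consider three statements.*

*(a) $\mathcal N$ is resolvable.*

*(b) For some schedule, the partition pilot satisfies R1 at every law in $\mathcal N$.*

*(c) Some sequence of tests has rejection probabilities $\beta_n$ with $\limsup_n\beta_n<1$ on $\mathcal N$ and $\beta_n\to1$ at every non-null law in $\mathcal P$.*

*Then (a) implies (b), and (b) implies (c). If $\mathcal P$ is $\sigma$-compact, all three are equivalent.*

**Corollary 3.5.** *Let $\mathcal N$ be a class of laws satisfying Assumption 2.1 that is resolvable at $\mathcal S^*$. With partition pilots and a suitable schedule, every $P\in\mathcal N$ satisfies $\widehat{\mathcal S}_n\subseteq\mathcal S^*$ eventually, almost surely. Equality holds eventually if every invariant candidate contains $\mathcal S^*$.*

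The last condition is implied by C5, since under overlap an invariant set has zero score contrast. It cannot be weakened. An invariant candidate $\mathcal S'\not\supseteq\mathcal S^*$ could equally have been the designated set, and false-inclusion control for $\mathcal S'$ rules out recovery of $\mathcal S^*$.

**Remark 3.6 (Why a window is used).** Take $K=2$, a binary $Y$, and a scalar $X$ that is uniform under $Q$. Let $R_k$ be the Rademacher function of the $k$th binary digit. For $c_m=2^{-m-3}$ and positive integers with $k_{m+1}\ge k_m+2$, set

$$Q(\mathsf E=1\mid X)=\tfrac12+\sum_{m\ge1}c_m(R_{k_m}+R_{k_m+1}),\qquad Q(Y=1\mid X,\mathsf E)=\tfrac12+\sum_{m\ge1}c_m(R_{k_m}-R_{k_m+1}).$$

Independence of the digits gives $D_{k_m}=2c_m^2$ and $D_k=0$ for all other $k$. Hence $\rho_P(\ell)\le\ell+1$, and these laws form a resolvable class. Yet for any prescribed resolutions $\kappa_n\to\infty$ and tolerances $\tau_n\to0$, a sparse choice of $(k_m)$ among the $\kappa_n$ gives $D_{\kappa_n}\ge2\tau_n$ infinitely often.

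**Computational complexity.** Algorithm 1 makes at most $n$ pilot evaluations per candidate. Like MAICP, it enumerates $\mathcal C$.

## 4 APPLICATIONS AND RESULTS

Fix a nonempty $\mathcal S$, discard the other coordinates, and write $X$ for $\boldsymbol X_{\mathcal S}$ and $d$ for $|\mathcal S|$. The two nuisance functions are

$$\pi_e(x)=Q(\mathsf E=e\mid X=x),\qquad F_y(x)=Q(Y\le y\mid X=x).$$

The vector $\pi$ is a bounded encoding of the density ratios.

**Doubly robust conditions.** Let $\widehat\pi_e$ and $\widehat F_y$ be any jointly measurable $[0,1]$-valued estimators. Their errors at stage $n$ are

$$\delta_n=\sum_e\|\widehat\pi_e-\pi_e\|_{L^1(Q)},\qquad\delta'_n=\int_0^1\|\widehat F_y-F_y\|_{L^1(Q)}\,dy.$$

**Proposition 4.1.** *Let $\mathcal N$ be a class of null laws in a $\sigma$-compact model. Suppose that, for some deterministic positive $r_n\to0$,*

$$\min(\delta_n,\delta_n')=O_p(r_n)\quad\text{at every }P\in\mathcal N.\tag{3}$$

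*Then $\mathcal N$ is resolvable.*

The usual condition $\delta_n\delta'_n=o_p(n^{-1/2})$ implies (3). Thus a suitably scheduled WICP is valid under that condition without fitting either learner.

**Unknown learned representations.** A *representation* is a real-analytic map from a neighborhood of $[0,1]^d$ to a Euclidean space. Neural networks with tanh, softplus or GELU activations are examples.

Given a representation $\varphi$, call a function *$\varphi$-rough* if it has the form $\tilde f(\varphi(x),x)$, where $\tilde f$ is bounded and Borel and

$$|\tilde f(z,x)-\tilde f(z,x')|\le L|x-x'|^\gamma\quad\text{for all }z,x,x'$$

with some $L,\gamma>0$. No continuity in $z$ is assumed.

Let $\mathcal N(\varphi,\chi)$ be the class of null laws for which each covariate distribution has a $\varphi$-rough Lebesgue density $p^e$, and $F_y$ has a $\chi$-rough version with constants independent of $y$.

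We say that $\varphi$ and $\chi$ *share a feature* if there are real-valued $C^1$ functions $f,g$ and a nonempty open set $U\subset(0,1)^d$ on which

$$f\circ\varphi=g\circ\chi\qquad\text{and}\qquad\nabla(f\circ\varphi)\ne0.$$

**Theorem 4.2.**

*(a) The union of $\mathcal N(\varphi,\chi)$ over all pairs that share no feature is resolvable. Hence one schedule, which does not depend on $\varphi$, $\chi$, $L$ or $\gamma$, makes WICP with the partition pilot valid on all these classes and consistent against every alternative.*

*(b) If $\varphi$ and $\chi$ share a feature, no sequence of tests has $\limsup_n\beta_n<1$ on $\mathcal N(\varphi,\chi)$ and is consistent against all alternatives. This remains true if the alternatives must have $\varphi$-rough densities, $\chi$-rough response mechanisms and bounded density ratios.*

*(c) If $\varphi$ and $\chi$ are both nonconstant on the cube, no estimators satisfy (3) on $\mathcal N(\varphi,\chi)$ for any $r_n\to0$.*

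Two linear representations share no feature exactly when their row spaces meet only at zero. Nonlinear representations allow more. For $d=3$, take

$$\varphi(x)=(x_1,x_2),\qquad\chi(x)=(x_3,\;x_2+x_1x_3).$$

A shared feature would be a function of $(x_1,x_2)$ annihilated by $\partial_1-x_3\partial_2$ for a range of values of $x_3$, so its gradient would vanish. Invariance is therefore testable, although each nuisance function varies in a merely measurable way along two of the three dimensions.

**Finite-sample guarantees.** When the rough directions are coordinates, the schedule can be given explicitly. Let $\Pi_{i,k}$ average a function over coordinate $i$ within dyadic intervals of length $2^{-k}$.

**Proposition 4.3.** *Suppose a null law has Lebesgue covariate densities $p^e\in L^2$ and that, for all $i,k,e,y$,*

$$\|p^e-\Pi_{i,k}p^e\|_2\le L2^{-ka_i},\qquad\|F_y-\Pi_{i,k}F_y\|_2\le L2^{-kb_i},$$

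*where $a_i,b_i\ge0$ and $s=\min\{1,\min_i(a_i+b_i)\}>0$. Use the partition pilot with $u_n=J_n$ and*

$$\tau_n=(2dL^2+16\sqrt K)\,2^{-sk(J_n)}\asymp(n/\log^2n)^{-s/(d+2)}.$$

*Then the rejection probability is at most $e^{-B_n/8}$ for every $n$. Any law with $D_{k(J_n)}>2\tau_n$ is rejected with probability at least $1-e^{-B_n/8}$.*

Thus each coordinate needs smoothness from only one side, and the side may change with the coordinate.

## 5 DISCUSSION AND LIMITATIONS

On $\sigma$-compact models, resolvability is exactly what valid and consistent invariance testing requires. Identifiability of the target then gives exact recovery. Learning either nuisance function at some rate is sufficient but not necessary.

The results have several limitations.

- They concern a new statistic. We do not claim that the unmodified MAICP statistic stays normal without C1–C4, and the normal limit in Theorem 3.3 comes from auxiliary randomization.
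- Completeness concerns validity and power against fixed alternatives. It does not compare local power, and we do not claim that the rate in Proposition 4.3 is optimal.
- Schedules obtained by compactness are not explicit and may be very slow. By Sutherland (2026), or by Theorem 4.2(b), no schedule covers every null law.
- The competitor in Theorem 3.3(iii) must be consistent on all of $\mathcal P$, including laws at which every contrast is positive. Selectors that rely on a promise that some contrast vanishes need not be covered.

# APPENDIX

Appendix A fixes notation, and Appendix B contains the proofs.

## A NOTATIONS

The $\sigma$-field generated by $\mathcal A_k$ is $\mathcal F_k$, and $\Pi_k$ denotes Lebesgue averaging over the cells of $\mathcal A_k$. Norms $\|\cdot\|_p$ without a named measure are Lebesgue norms. For uniformly bounded functions, $f_m\rightharpoonup f$ means weak-star convergence in $L^\infty$.

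A $\sigma$-compact model is written $\mathcal P=\bigcup_N\mathcal P_N$, with $\mathcal P_N$ compact and increasing. Each $\mathcal P_N$ has uniformly integrable densities, by the Dunford–Pettis theorem. It is metrizable because $L^1(\nu)$ is separable.

## B TECHNICAL PROOFS

### B.1 Two Preliminary Lemmas

**Lemma B.1.** *For every law, $D_k(P)\to D(P)$, and $D(P)=0$ if and only if $H_0(\mathcal S)$ holds. The partition pilot converges in probability to $D(P)$ and satisfies*

$$\mathbb P\big(|t_j-D_{k(j)}(P)|>16\sqrt K\,2^{-k(j)}\big)\le1/4.\tag{4}$$

*Proof.* Formula (1) can be written as

$$D_k=\sum_e\int_0^1\mathbb E_Q\big|\operatorname{Cov}_Q(\mathbf 1\{\mathsf E=e\},\mathbf 1\{Y\le y\}\mid\mathcal F_k)\big|\,dy.\tag{5}$$

By martingale convergence and bounded convergence, this tends to the same expression with conditioning on $\boldsymbol X_{\mathcal S}$, which we call $D$. Conditional independence gives $D=0$. Conversely, if $D=0$, the covariances vanish almost surely for all $e$ and all $y$ in a countable dense set. The $\pi$–$\lambda$ theorem then gives conditional independence.

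On the convex cone $\{0\le b,c\le m\}$, the function $bc/m$ is continuous, and its partial derivatives are bounded by one where $m>0$. Each summand in (1) is therefore 1-Lipschitz, for the $\ell^1$ norm, in its four probabilities.

For any event $G$, the empirical version of $Q(G)$ is unbiased with variance at most $Q(G)/(Kj)$. Cauchy–Schwarz over the cells gives, with $k=k(j)$,

$$\mathbb E|t_j-D_k|\le4K\sqrt{2^{k|\mathcal S|}/(Kj)}\le4\sqrt K\,2^{-k}.$$

Markov's inequality gives (4) and the convergence of the pilot. ∎

**Lemma B.2.** *On a compact set of laws, $P\mapsto\mathbb E_P\phi$ is continuous for every bounded Borel function $\phi$ of finitely many observations and a random seed. Each $D_k$ is also continuous.*

*Proof.* Integrate out the seed and argue by induction on the number of observations. Suppose probability measures $\mu_m$ converge setwise to $\mu$, and densities $p_m$ converge weakly to $p$ in $L^1(\nu)$. The functions $h_m(z)=\int\phi(z,\cdot)\,d\mu_m$ converge boundedly and pointwise to $h(z)=\int\phi(z,\cdot)\,d\mu$. Write

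$$\int h_mp_m\,d\nu-\int hp\,d\nu=\int(h_m-h)p_m\,d\nu+\int h(p_m-p)\,d\nu.$$

The first term vanishes by Egorov's theorem and uniform integrability. The second vanishes by weak convergence. This proves the induction step.

For each $y$, the integrand in (1) is continuous in $P$. Bounded convergence gives continuity of $D_k$. ∎

### B.2 Proof of Theorem 3.3

For fixed $j$, the block statistics are i.i.d. Hoeffding's inequality gives, for any $c$,

$$\begin{aligned}\mathbb P(t_j>c)\le\tfrac14&\ \Longrightarrow\ \mathbb P(\operatorname{median}_bt_{j,b}>c)\le e^{-B_n/8},\\ \mathbb P(t_j\le c)\le\tfrac14&\ \Longrightarrow\ \mathbb P(\operatorname{median}_bt_{j,b}\le c)\le e^{-B_n/8}.\end{aligned}\tag{6}$$

Note that $\sum_nne^{-B_n/8}<\infty$.

*(i)* Under R1, the first implication bounds the rejection probability. By Borel–Cantelli, almost surely $M_n^{\mathcal S}\le\tau_n$ for all large $n$. In particular $M_n^{\mathcal S}/\sqrt{\tau_n}\to0$.

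Under R2, let $2c$ be the limit of the pilot. Since $u_n\to\infty$, the second implication applies to every $j$ in the window when $n$ is large. Hence $\mathbb P(M_n^{\mathcal S}\le c)\le ne^{-B_n/8}$. Almost surely $M_n^{\mathcal S}>c>\tau_n$ for all large $n$, and $M_n^{\mathcal S}/\sqrt{\tau_n}\to\infty$.

*(ii)* By (i), $\mathcal S^*$ is eventually retained, which gives the inclusion. Under the additional hypothesis, each of the finitely many candidates not containing $\mathcal S^*$ is eventually rejected, which gives equality.

*(iii)* For any schedule, (i) shows that every candidate with $\psi^{\mathcal S}(P)>0$ is eventually rejected. This is the first inclusion in (2).

For the second inclusion, define

$$\mathcal K_{i,N}=\{P\in\mathcal P_N:\mathbb P_P(i\in\widetilde{\mathcal S}_m)\le1-1/N\text{ for all }m\ge N\}.$$

This set is compact by Lemma B.2. If $P\in\mathcal K_{i,N}$, the hypothesis on the selector forces $i\notin\mathcal S^\circ(P)$. So some candidate $\mathcal S\not\ni i$ has $\psi^{\mathcal S}(P)=0$.

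Fix $\ell$. It follows that $\mathcal K_{i,N}$ is covered by the sets

$$\{P\in\mathcal P_N:\mathbb P_P(t_j^{\mathcal S}>1/\ell)<1/4\},\qquad\mathcal S\in\mathcal C,\quad i\notin\mathcal S,\quad j\ge\ell.$$

These sets are relatively open by Lemma B.2. Hence those with $j\le\Gamma_{i,N}(\ell)$ already cover, for some finite $\Gamma_{i,N}(\ell)$.

Choose a strictly increasing $\Gamma$ with $\Gamma(\ell)\ge\Gamma_{i,N}(\ell)$ for all $i$ and all $N\le\ell$. Let $\ell_n$ be the largest $\ell$ with $\Gamma(\ell)\le J_n$, or $1$ if there is none. Then $\ell_n\to\infty$, and we set $u_n=\ell_n$ and $\tau_n=1/\ell_n$.

Suppose $\limsup_m\mathbb P_P(i\in\widetilde{\mathcal S}_m)<1$. Then $P\in\mathcal K_{i,N}$ for some $N$. For each large $n$, the cover supplies a nonrandom candidate $\mathcal S_n\not\ni i$ and a nonrandom $j_n\in[u_n,J_n]$ with $\mathbb P_P(t_{j_n}^{\mathcal S_n}>\tau_n)<1/4$. By (6),

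$$\mathbb P_P(i\in\widehat{\mathcal S}_n)\le\mathbb P_P(\mathcal S_n\text{ is rejected})\le e^{-B_n/8}.$$

Borel–Cantelli proves (2). For countably many selectors, let $\Gamma(\ell)$ dominate the corresponding bounds for the first $\ell$ of them. ∎

### B.3 Proof of Theorem 3.4 and Corollary 3.5

*(a) implies (b).* We may take $\Gamma$ strictly increasing. Let $\ell_n$ be the largest $\ell$ with $2^{(|\mathcal S|+2)\Gamma(\ell)}\le J_n$, or $1$ if there is none. Set

$$u_n=\ell_n,\qquad\tau_n=1/\ell_n+16\sqrt K\,2^{-\ell_n}.$$

For $P\in\mathcal N$ and large $n$, put $k=\rho_P(\ell_n)$ and $j=2^{(|\mathcal S|+2)k}$. Then $j\in[u_n,J_n]$, $k(j)=k\ge\ell_n$ and $D_k(P)<1/\ell_n$. Now (4) gives R1.

*(b) implies (c).* By Lemma B.1, R2 holds at every non-null law. Apply Theorem 3.3(i).

*(c) implies (a).* Define

$$\mathcal K_N=\{P\in\mathcal P_N:\beta_n(P)\le1-1/N\text{ for all }n\ge N\}.$$

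These sets are compact and cover $\mathcal N$. By consistency, they contain only null laws. For each $\ell$, the relatively open sets $\{D_k<1/\ell\}$ with $k\ge\ell$ therefore cover $\mathcal K_N$. A finite subcover shows that $\sup_{P\in\mathcal K_N}\rho_P(\ell)<\infty$. Thus each $\mathcal K_N$ is resolvable, and so is $\mathcal N$.

Corollary 3.5 follows from the first implication, Lemma B.1 and Theorem 3.3(ii). ∎

### B.4 Proof of Proposition 4.1

Define

$$\xi_k=\sum_e\mathbb E_Q\big|\pi_e-\mathbb E_Q[\pi_e\mid\mathcal F_k]\big|,\qquad\xi'_k=\int_0^1\mathbb E_Q\big|F_y-\mathbb E_Q[F_y\mid\mathcal F_k]\big|\,dy.$$

Under the null, the covariance in (5) equals $\operatorname{Cov}_Q(\pi_e,F_y\mid\mathcal F_k)$. Both functions take values in $[0,1]$, so $D_k\le K\min(\xi_k,\xi_k')$. It suffices to find a deterministic positive sequence $\varepsilon_k\to0$ such that each $P\in\mathcal N$ satisfies

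$$\min(\xi_k,\xi'_k)\le\varepsilon_k\quad\text{for all large }k.\tag{7}$$

We can then let $\Gamma(\ell)$ be the first $k\ge\ell$ with $K\varepsilon_k<1/\ell$.

Let $\mathcal N_N$ consist of the laws in $\mathcal N\cap\mathcal P_N$ for which

$$\mathbb P\big(\min(\delta_n,\delta_n')\le\sqrt{r_n}\big)\ge1/2\quad\text{for all }n\ge N.$$

These classes cover $\mathcal N$. Fix $N$, $n\ge N$ and $\eta>0$. By uniform integrability, there is a constant $C$ such that $\int h\,dQ\le C\int h\,d\nu+\eta$ for all $[0,1]$-valued functions $h$ of $X$ and all $P\in\mathcal P_N$.

Define the statistic

$$G_k=\sum_e\big\|\widehat\pi_e-\mathbb E_\nu[\widehat\pi_e\mid\mathcal F_k]\big\|_{L^1(\nu)}+\int_0^1\big\|\widehat F_y-\mathbb E_\nu[\widehat F_y\mid\mathcal F_k]\big\|_{L^1(\nu)}dy.$$

For every sample, $G_k\to0$ by martingale convergence. The functions $P\mapsto\mathbb P_P(\sup_{k'\ge k}G_{k'}>\eta/C)$ are continuous on $\mathcal P_N$ and decrease to zero. By Dini's theorem, they do so uniformly.

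For any $\mathcal F_k$-measurable $h$, we have $\|f-\mathbb E_Q[f\mid\mathcal F_k]\|_{L^1(Q)}\le2\|f-h\|_{L^1(Q)}$. Taking for $h$ the $\nu$-averages of the estimators gives

$$\min(\xi_k,\xi'_k)\le2\min(\delta_n,\delta'_n)+2CG_k+2(K+1)\eta.$$

For large $k$, uniformly on $\mathcal N_N$, the right side is at most $2\sqrt{r_n}+2(K+2)\eta$ with positive probability. The left side is nonrandom, so it obeys this bound.

Since $n$ and $\eta$ were arbitrary, $\sup_{\mathcal N_N}\min(\xi_k,\xi'_k)\to0$. A diagonal choice of $\varepsilon_k\to0$ eventually dominates each of these countably many sequences. This proves (7). ∎

### B.5 Proof of Theorem 4.2(a)

**Lemma B.3.** *Let $V_1^m,\dots,V_a^m$ and $W_1^m,\dots,W_b^m$ be smooth vector fields on $\Omega=(0,1)^d$. Suppose that, as $m\to\infty$, they converge locally uniformly with all derivatives to analytic fields. Suppose the limit fields and their iterated Lie brackets span $\mathbb R^d$ at almost every point.*

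*Let $f_m,g_m$ be uniformly bounded Borel functions, with $f_m$ constant along the integral curves of each $V_i^m$ and $g_m$ constant along those of each $W_i^m$. If $f_m\rightharpoonup f$ and $g_m\rightharpoonup g$, then $f_mg_m\rightharpoonup fg$.*

*Proof.* We use the following elementary fact. If diffeomorphisms $\Psi_m$ converge in $C^1$ to a diffeomorphism $\Psi$, and $h_m\rightharpoonup h$, then

$$h_m\circ\Psi_m\rightharpoonup h\circ\Psi\qquad\text{and}\qquad h\circ\Psi_m\to h\circ\Psi\ \text{ in }L^2_{\rm loc}.\tag{8}$$

The first claim follows by changing variables against a continuous, compactly supported test function. The second follows by approximating $h$ with continuous functions.

*Step 1: averaging operators.* The set where the brackets span is open and has full measure. It therefore suffices to prove $\int\zeta f_mg_m\to\int\zeta fg$ for smooth $\zeta$ with compact support in a ball $O$ whose closure lies in that set.

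Multiply all the fields by a smooth cutoff that equals one on $O$ and has compact support in $\Omega$. Their flows become diffeomorphisms of $\Omega$, and the constancy assumptions still hold.

Let $\Phi_t^m$ be the composition of the flows of $V_1^m,\dots,V_a^m$ for times $t_1,\dots,t_a$. For a small $\epsilon>0$ chosen below, let $\mathsf A_mh$ be the average of $h\circ\Phi_t^m$ over $t\in(-\epsilon,\epsilon)^a$. Define $\mathsf B_m$ in the same way from the $W_i^m$. An empty list of fields gives the identity operator. These operators are uniformly bounded on $L^2$, and $\mathsf A_mf_m=f_m$ and $\mathsf B_mg_m=g_m$.

By the first part of (8), $g$ is invariant almost everywhere under each limiting $W$-flow. The second part then gives $\mathsf B_mg\to g$ in $L^2$.

Put $h_m=g_m-g$, using a bounded Borel version of $g$, and $\mathsf T_m=\mathsf A_m^*\,\zeta\,\mathsf B_m$. Then

$$\int\zeta f_mg_m=\langle f_m,\mathsf T_mh_m\rangle+\int\zeta f_m\,\mathsf B_mg.$$

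The last term tends to $\int\zeta fg$. It remains to prove $\|\mathsf T_mh_m\|_2\to0$.

*Step 2: iteration.* Let $\mathsf R_m=\mathsf T_m^*\mathsf T_m$. The adjoints $\mathsf A_m^*$ and $\mathsf B_m^*$ average over the inverse flows with Jacobian weights. Hence, with $N=2d(a+b)$,

$$\mathsf R_m^dh_m(x)=\int_{(-\epsilon,\epsilon)^N}h_m(\Theta_m(t,x))\,w_m(t,x)\,dt.\tag{9}$$

Here $\Theta_m(t,\cdot)$ is a composition of $N$ flows, each with its own time variable. The flows fall into $d$ consecutive groups, and every field occurs in every group. We have $\Theta_m\to\Theta$ in $C^1$, and the bounded weights $w_m$ converge uniformly.

The weights vanish unless $x$ is within distance $O(\epsilon)$ of the support of $\zeta$. Choose $\epsilon$ so small that, from every such $x$, all the paths in (9) stay in the ball $O$. Fix such an $x$. The map $t\mapsto\Theta(t,x)$ is then analytic.

*Step 3: this map has rank $d$ somewhere.* We show by induction that, using only the times in the first $i$ groups and setting the others to zero, the map has rank at least $i$ at some point. The case $i=0$ is trivial.

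Given the claim for some $i<d$, vary $i$ suitable time variables near that point. They trace out an embedded $i$-dimensional submanifold of $O$. If every limit field were tangent to it everywhere, all the brackets would be tangent too, contradicting the spanning assumption. So some field fails to be tangent at some point of the submanifold. Varying the time of that field in group $i+1$ gives rank at least $i+1$.

*Step 4: conclusion.* By analyticity, $\Theta(\cdot,x)$ is a submersion at almost every $t$. Near such a point, append $N-d$ of the time coordinates to obtain a local diffeomorphism. The same coordinates work for $\Theta_m(\cdot,x)$ when $m$ is large. Since $h_m\rightharpoonup0$, (8) gives $h_m\circ\Theta_m(\cdot,x)\rightharpoonup0$ near that point, and hence on the whole box of times.

Thus (9) tends to zero for every $x$. Bounded convergence gives $\langle\mathsf R_m^dh_m,h_m\rangle\to0$. Since $\mathsf R_m$ is positive and self-adjoint, Hölder's inequality for its spectral measure yields

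$$\|\mathsf T_mh_m\|_2^2=\langle\mathsf R_mh_m,h_m\rangle\le\langle\mathsf R_m^dh_m,h_m\rangle^{1/d}\,\|h_m\|_2^{2-2/d}\longrightarrow0.\qquad∎$$

**Vector fields of a representation.** Let $r$ be the maximal rank of $D\varphi$ on $\Omega$. By analyticity, it is attained on an open dense set.

For each choice of $r$ rows and $r+1$ columns of $D\varphi$, append the row of the corresponding operators $\partial_j$ and expand the determinant. This gives finitely many analytic vector fields, whose coefficients are polynomials in $D\varphi$. They annihilate $\varphi$, because all minors of order $r+1$ vanish. Where some minor of order $r$ is nonzero, adding each remaining column to it gives $d-r$ independent fields. So the fields span $\ker D\varphi$ there. Construct the fields of $\chi$ in the same way.

Suppose $\varphi$ and $\chi$ share no feature. We claim that some determinant $\Delta$, formed from $d$ of these fields and their iterated brackets, is not identically zero.

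Otherwise, choose an open set on which the span of all the fields and brackets has maximal dimension, and on which $D\varphi$ and $D\chi$ have maximal ranks. There the span is an involutive distribution of constant dimension less than $d$, and it contains both kernels. The Frobenius theorem gives a local smooth function $h$, with $\nabla h\ne0$, that is constant along the distribution. By the constant rank theorem, locally $h=f\circ\varphi=g\circ\chi$ with $f$ and $g$ smooth. This is a shared feature, a contradiction.

**Countably many pieces.** Fix the output dimensions and maximal ranks of the two representations, the formula for $\Delta$, and an integer $M$. Consider the laws for which:

- $\varphi$ and $\chi$ extend holomorphically, with bound $M$, to the complex $1/M$-neighborhood of the cube;
- $\max_{[0,1]^d}|\Delta|\ge1/M$;
- the functions $\tilde p^e$ and $\tilde F_y$ are bounded by $M$ and satisfy the Hölder condition with $L=M$ and $\gamma=1/M$.

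Countably many such pieces cover the union in (a). It suffices to show that $\rho_P(\ell)$ is bounded on each piece, for each $\ell$.

Suppose not. Then one piece contains laws $P_m$ such that, for some $\ell$,

$$D_k(P_m)\ge1/\ell\qquad\text{for all }\ell\le k\le m.$$

By Montel's theorem, we may assume that their representations $\varphi_m,\chi_m$ converge with all derivatives. The associated fields then converge to analytic fields. The limiting determinant $\Delta$ is not identically zero, so it is nonzero almost everywhere. The fields therefore satisfy the hypotheses of Lemma B.3.

We may also assume that each $P_m^e$ converges weakly, as a measure on the compact sample space, to some $P^e$. The covariate densities are bounded by $M$, so the limit has a covariate density $p^e$ and $p_m^e\rightharpoonup p^e$.

Let $y$ lie outside the countable set of atoms of the limiting response distributions. For each dyadic cube $A$, the set $A\times[0,y]$ is a continuity set. Hence

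$$p_m^eF_{m,y}\rightharpoonup q_y^e,$$

where $q_y^e$ is the density of $P^e(X\in\cdot\,,Y\le y)$. Bounded convergence in $y$ gives $D_k(P_m)\to D_k(P)$ for every $k$. It follows that $D(P)\ge1/\ell$.

Now fix such a $y$ and pass to a subsequence along which $F_{m,y}\rightharpoonup F$. Divide the cube into small cubes of side $\eta$. On the cube with center $x_0$, the functions $p_m^e$ and $F_{m,y}$ differ by $O(\eta^{1/M})$, uniformly in $m$, from

$$\tilde p_m^e(\varphi_m(\cdot),x_0)\qquad\text{and}\qquad\tilde F_{m,y}(\chi_m(\cdot),x_0).$$

These two functions are constant along the respective fields. Pass to a further subsequence along which they converge, and apply Lemma B.3. This gives $|q_y^e-p^eF|=O(\eta^{1/M})$ almost everywhere.

Letting $\eta\to0$ shows that $q_y^e=p^eF$ for all $e$, with the same $F$. So the conditional covariance of $\mathbf 1\{\mathsf E=e\}$ and $\mathbf 1\{Y\le y\}$ given $X$ vanishes under the limit law. This holds for almost every $y$, so $D(P)=0$, a contradiction.

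The statement about WICP follows from Theorem 3.4, Lemma B.1 and Theorem 3.3(i). ∎

### B.6 Proof of Theorem 4.2(b) and (c)

**Lemma B.4.** *Let $\theta:[0,1]^d\to[0,1]$ and $h:[0,1]^d\to\mathbb R$ be Borel. Suppose the image $\sigma$ of the measure $\theta\,dx$ under $h$ is nonzero and atomless. For every sequence $\varepsilon_k\to0$, there is a Borel function $v:\mathbb R\to[-1,1]$ such that $w=\theta\cdot v(h)$ satisfies*

$$\int w=0,\qquad\|w-\Pi_kw\|_2^2\ge\varepsilon_k\quad\text{for all large }k.$$

*Proof.* Choose disjoint intervals $I_m$ of positive $\sigma$-measure, and put $c_m=\int\theta^2\mathbf 1\{h\in I_m\}>0$. Choose strictly increasing integers $k_m$ such that $\varepsilon_k\le c_m/4$ for all $k\ge k_m$.

Since $\sigma$ is atomless, $I_m$ carries a sequence of $\pm1$-valued functions that are centered and orthogonal in $L^2(\sigma)$. Extend them by zero outside $I_m$. They converge weakly to zero. Composing them with $h$ and multiplying by $\theta$ therefore gives functions whose integrals over any fixed cell tend to zero. So one of them, $v_m$, has the property that $w_m=\theta\cdot v_m(h)$ satisfies $\|\Pi_{k_{m+1}}w_m\|_2\le c_m/2$.

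Take $v=\sum_mv_m$. Then $\int w=0$, $\|w\|_2\le1$ and $\|w_m\|_2^2=c_m$. For $k_m\le k\le k_{m+1}$,

$$\langle w-\Pi_kw,w_m\rangle=c_m-\langle w,\Pi_kw_m\rangle\ge c_m/2.$$

By Cauchy–Schwarz, $\|w-\Pi_kw\|_2^2\ge c_m/4\ge\varepsilon_k$. ∎

In both constructions below, $Y$ is binary and $\nu$ is the product of Lebesgue measure and the uniform distribution on $\{0,1\}$. We put $(s_1,\dots,s_K)=(1,-1,0,\dots,0)$.

*Proof of (b).* Let $h=f\circ\varphi$ be the shared feature on $U$. Let $\theta$ be a nonzero, smooth, $[0,1]$-valued function supported in $U$. The measure $\sigma$ is atomless because $\nabla h\ne0$ on $U$.

Consider pairs $(v,z)$ of Borel functions with $v^2\le z\le1$ and $\int v\,d\sigma=0$. Put $w=\theta\cdot v(h)$. Define the covariate density $p^e$ and the density $q^e$ of $P^e(X\in\cdot\,,Y=1)$ by

$$p^e=1+\frac{s_ew}2,\qquad q^e=\frac12+\frac{(1+s_e)w}4+\frac{s_e\theta^2z(h)}8.$$

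One checks that $0\le q^e\le p^e$ and $1/2\le p^e\le3/2$. Since $h=g\circ\chi$ on the support of $\theta$, the densities $p^e$ are $\varphi$-rough and the mechanisms $q^e/p^e$ are $\chi$-rough.

The set of pairs $(v,z)$ is closed, bounded and convex in $L^2(\sigma)^2$, hence weakly compact. The map from pairs to densities is affine and continuous. These laws therefore form a compact model $\mathcal P$.

When $z=v^2$, every environment has the mechanism $q^e/p^e=1/2+w/4$. These laws form a class $\mathcal N_0\subseteq\mathcal N(\varphi,\chi)$. The covariate is uniform under $Q$ and $\pi_e=p^e/K$, so (5) gives

$$D_k=\frac{\|w-\Pi_kw\|_2^2}{4K},$$

which is nonincreasing in $k$.

Given a strictly increasing $\Gamma$, choose $\varepsilon_k\to0$ with $\varepsilon_{\Gamma(\ell)}=4K/\ell$. Lemma B.4 gives a law in $\mathcal N_0$ such that, for all large $\ell$, we have $D_k\ge1/\ell$ for every $k\le\Gamma(\ell)$. Thus $\mathcal N_0$ is not resolvable. Theorem 3.4, applied to $\mathcal N_0\subseteq\mathcal P$, proves (b). ∎

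*Proof of (c).* The laws in $\mathcal N(\varphi,\chi)$ with binary response have bounded $\nu$-densities, so they lie in a $\sigma$-compact model. If (3) held, they would satisfy (7) for some positive sequence $\varepsilon_k\to0$.

A nonconstant analytic function has level sets of measure zero. Apply Lemma B.4 with $\theta=1$ and the sequence $\sqrt{\varepsilon_k}$, first to a nonconstant component of $\varphi$ and then to one of $\chi$. Call the resulting functions $w$ and $w'$. The law with

$$p^e=1+s_ew/2,\qquad P^e(Y=1\mid X)=1/2+w'/4$$

belongs to $\mathcal N(\varphi,\chi)$. Since $|w-\Pi_kw|\le2$, and likewise for $w'$, for large $k$ we have

$$\xi_k=\frac{\|w-\Pi_kw\|_1}K\ge\frac{\sqrt{\varepsilon_k}}{2K},\qquad\xi'_k=\frac{\|w'-\Pi_kw'\|_1}4\ge\frac{\sqrt{\varepsilon_k}}8.$$

This contradicts (7). ∎

### B.7 Proof of Proposition 4.3

Fix $k$ and $y$. For a cell $A$, put

$$c_{e,A}=\int_A(p^e-\Pi_kp^e)(F_y-\Pi_kF_y).$$

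The summand of (1) indexed by $(e,A)$ equals

$$\frac1K\Big|c_{e,A}-Q(\mathsf E=e\mid A)\sum_{e'}c_{e',A}\Big|.$$

Its sum over $e$ and $A$ is at most $(2/K)\sum_{e,A}|c_{e,A}|$.

The projections $\Pi_{i,k}$ commute. So the operators

$$\Lambda_i=\Pi_{1,k}\cdots\Pi_{i-1,k}(I-\Pi_{i,k})$$

are mutually orthogonal projections. They act within each cell and sum to $I-\Pi_k$. Hence $c_{e,A}=\sum_i\int_A(\Lambda_ip^e)(\Lambda_iF_y)$, and

$$\sum_A|c_{e,A}|\le\sum_i\|\Lambda_ip^e\|_2\,\|\Lambda_iF_y\|_2\le L^2\sum_i2^{-k(a_i+b_i)}.$$

It follows that $D_k\le2dL^22^{-sk}$. By (4), $\mathbb P(t_{J_n}>\tau_n)\le1/4$.

If instead $D_{k(J_n)}>2\tau_n$, then (4) gives $\mathbb P(t_{J_n}\le\tau_n)\le1/4$. Both claims now follow from (6). ∎
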